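# A Short Proof of the Estimation Bound for Spatial Interference Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang and Yao (2024) detect spatial interference with an estimator that penalizes direct effects by the nuclear norm and interference effects by the $\ell_1$ norm. Their theory rests on a non-asymptotic bound for its error. We derive both parts of that bound from one inequality, using randomized rounding and Mirsky's singular value inequality. The rates, the range of tuning parameters and the probability guarantees are all retained. One constant has to change: we show that the bound is false with the printed constant $32A/\kappa^2$, and prove it with $23A/\phi$. Here $\phi$ is the smallest eigenvalue of the treatment Gram matrix, which the original assumptions already force to be positive. The dependence on $\phi$ is necessary up to a logarithmic factor.

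*Keywords:* interference, nuclear norm, lasso, randomized rounding.

## 1 Introduction

When the treatment of one unit can change the outcome of another, estimating a treatment effect requires knowing which units interact. Zhang, Yang and Yao (2024), henceforth ZYY, learn this from data on an $R\times C$ grid, modeling the direct effects (DE) as low-rank and the interference effects (IE) as sparse. Their Theorem 1 bounds the error of the penalized estimator. We take it as the main theorem, since their testing and detection results are built on it.

Earlier techniques for such bounds fall into two groups. The first confines the error to a cone and applies a restricted eigenvalue condition there (Bickel et al. 2009; Negahban and Wainwright 2011; Agarwal et al. 2012). The assumptions and tuning of ZYY belong to this group. The route needs the penalties to dominate the noise with room to spare. Here the nuclear penalty has no such room, and in part of the permitted range the $\ell_1$ penalty does not dominate the noise at all.

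The second group lets the quadratic loss absorb part of the noise. Bellec et al. (2018) do so by concentration of measure. Barron et al. (2008) and Chatterjee and Barron (2014) do so by rounding the parameter at random to a lattice, a form of Maurey's empirical method.

Our proof combines three borrowed ideas: this rounding argument, first-order optimality as used by Koltchinskii et al. (2011), and Mirsky's inequality as used by Oymak et al. (2011). It yields three contributions.

Firstly, the cases with and without interference follow from a single inequality. The argument needs no cone, no splitting of the error along singular subspaces, and no separate analysis of the two estimators. Its only outside inputs are Mirsky's inequality and the size of a net of the sphere.

Secondly, we show that the theorem cannot be proved exactly as printed. Its first part, whose constants are unspecified, is obtained in the stated form. Its second part has an explicit constant, which we refute and correct.

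Thirdly, the same counterexample contradicts the detection guarantee in Theorem 4 of ZYY. For that result we give only a partial substitute.

All references to ZYY concern the arXiv version dated October 31, 2024. We have not examined the proofs in its separate supplement, nor the statements in the later version titled *High-dimensional Detection of Spatial Interference Effects*. Our comparison of methods is therefore with the standard route just described.

Section 2 recalls the model and estimator, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material at the end, where Section S1 alone proves the main theorem.

## 2 Model and Estimation Procedure

### 2.1 The low-rank and sparse model

Let $N=RC\ge2$ and write $u=(r,c)$ for a unit. The treatment matrix $M\in\{-1,1\}^{n\times N}$ has columns $M_u$, and $M_{-u}$ is $M$ without column $u$. The outcomes of unit $u$ are
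$$Y_u=X_u\beta_u+M_uL_u+M_{-u}S_u+\varepsilon_u\in\mathbb R^n ,$$
with $M$ and the state variables $X_u$ held fixed. The DE form an $R\times C$ matrix $L=(L_u)$. The IE vector $S_u\in\mathbb R^{N-1}$ has $s_u$ nonzero entries.

Let $\theta_1(\cdot)\ge\theta_2(\cdot)\ge\cdots$ denote singular values. For $v_q>0$ and $q$ in the customary range $[0,1]$, put
$$\mathcal B_q(v_q)=\Big\{L:\sum_i\theta_i(L)^q\le v_q\Big\},\qquad 0^0=0 .$$

### 2.2 The estimator

The estimator $(\hat\beta,\hat L,\hat S)$ minimizes
$$\frac1n\sum_u\|Y_u-X_u\beta_u-M_uL_u-M_{-u}S_u\|_2^2+\operatorname{pen}(L,S),\qquad \operatorname{pen}(L,S)=\lambda\|L\|_*+\sum_u\lambda_u\|S_u\|_1 .$$
Let $\mathcal P_u$ be the orthogonal projection onto the column space of $X_u$. Let $\chi$ be the $R\times C$ matrix with entries $\chi_u=\varepsilon_u^\top(I-\mathcal P_u)M_u$. With noise levels $\sigma_u>0$, we use the tuning of ZYY:
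$$\lambda=2\|\chi\|_{\rm op}/n,\qquad \lambda_u=A\sigma_u\sqrt{\log(N)/n},\qquad A>2\sqrt2 .$$

Write $D=\hat L-L$ and $b_u=\hat S_u-S_u$. Let $\Delta_u\in\mathbb R^N$ have $D_u$ in position $u$ and $b_u$ elsewhere. The total error is then
$$\|\Delta\|_F^2=\sum_u\|\Delta_u\|_2^2=\|\hat L-L\|_F^2+\|\hat S-S\|_F^2 .$$

## 3 Theoretical Analysis

### 3.1 Estimation error bound

We need two conditions, which are Assumptions 4 and 5 of ZYY.

**Assumption 1.** The vectors $\varepsilon_u$ are independent and sub-Gaussian, in the sense that $\mathbb E\exp(v^\top\varepsilon_u)\le\exp(\sigma_u^2\|v\|_2^2/2)$ for all $v\in\mathbb R^n$.

**Assumption 2.** For every $u$ and every $\delta\ne0$, we have $2\|\mathcal P_uM\delta\|_2^2<\|M\delta\|_2^2$.

The coordinates of $\varepsilon_u$ may be dependent. ZYY call $\sigma_u^2$ the variance and name no separate sub-Gaussian parameter. Remark 1 below shows why we identify the two. Assumption 2 excludes $M\delta=0$ for $\delta\neq0$. Hence $n\ge N$ and
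$$\phi:=\lambda_{\min}(M^\top M/n)\in(0,1].$$

Theorem 1 of ZYY makes two assertions for $L\in\mathcal B_q(v_q)$. If $S=0$, then for some constants $K_1,K_2$, with probability at least $1-e^{-(R+C)}$,
$$\|\hat L-L\|_F\le\max\Big\{K_1v_q^{1/2}\Big(\frac{R+C}n\Big)^{1/2-q/4},\ K_2\frac{N^{1-A^2/16}\log^{1/4}N}{\sqrt n}\Big\}.\tag{1}$$
If $S\neq0$, their Assumption 6 further requires that all $s_u\ge1$ and that $\kappa>0$, where
$$\kappa=\min\Big\{\frac{\|M_{-u}\delta\|_2}{\sqrt n\,\|\delta_J\|_2}:\ u\text{ any unit},\ |J|\le s_u,\ \delta\ne0,\ \|\delta_{J^c}\|_1\le3\|\delta_J\|_1\Big\}.$$
The assertion is then that, with probability at least $1-e^{-(R+C)}-N^{-2}\log N$,
$$\|\Delta\|_F\le K_3\max_u\sigma_u\sqrt{s_uN\log(N)/n},\tag{2}$$
where $K_3=32A/\kappa^2$.

To state our version, put
$$\bar\sigma=\max_u\sigma_u,\qquad \bar\lambda=12\bar\sigma\sqrt{\frac{R+C}n},\qquad \nu=8\bar\sigma\sqrt{\frac{N^{2-A^2/8}+R+C}{n}} .$$

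**Theorem 1.** *Under Assumptions 1 and 2, the following hold with probability at least $1-e^{-(R+C)}$.*

*(a) If $S=0$ and $L\in\mathcal B_q(v_q)$, then*
$$\|\Delta\|_F\le v_q^{1/2}(4\bar\lambda/\phi)^{1-q/2}+2\nu/\phi .$$
*In particular, (1) holds with $K_2=40\bar\sigma/\phi$ and $K_1=2(48\bar\sigma/\phi)^{1-q/2}+K_2v_q^{-1/2}$.*

*(b) For arbitrary $L$ and $S$,*
$$\|\Delta\|_F\le\frac1\phi\Big\{2\Big(\sum_us_u\lambda_u^2\Big)^{1/2}+48\bar\sigma\sqrt{N/n}\Big\}.$$
*In particular, if all $s_u\ge1$, then (2) holds with $K_3=23A/\phi$.*

Part (a) also bounds $\hat S$, and its constant $K_1$ stays bounded over $v_q\ge1$. Part (b) needs no condition on $L$ and removes the term $N^{-2}\log N$ from the failure probability. It gives the printed constant whenever $\phi\ge\frac{23}{32}\kappa^2$.

The correction has a simple meaning. The nuclear norm couples the $N$ regressions into one, with design $I_N\otimes M/\sqrt n$ and total sparsity $\sum_us_u\ge N$. At this sparsity a vector may fill an entire block, so the restricted eigenvalue of the coupled design is exactly $\sqrt\phi$. Thus $\kappa$ has to be computed for the joint problem rather than unit by unit.

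**Remark 1.** If the sub-Gaussian parameter is $k\sigma_u$, Theorem 1 applies with $(k\sigma_u,A/k)$ in place of $(\sigma_u,A)$, provided $A/k>2\sqrt2$. The variance alone is not enough. Take $M^\top M=nI$, $\mathcal P_uM=0$, $s_u=1$ and $\varepsilon_u=kB_ug_u$, with independent $B_u\sim\text{Bernoulli}(k^{-2})$ and $g_u\sim\mathcal N(0,I_n)$. The variance is one, and $\hat S$ is an entrywise soft threshold. In a unit with $B_u=1$, the null entries independently satisfy $\sqrt n|\hat S_{uj}|\ge1$ with probability $N^{-A^2/(8k^2)+o(1)}$. So $n\|\hat S-S\|_F^2\ge N^{2-A^2/(8k^2)-o(1)}$ with probability tending to one, which violates (2) if $A/k<2\sqrt2$.

### 3.2 Necessity of the correction

The next result uses a DE matrix concentrated on few entries. Such matrices are a familiar obstacle in low-rank plus sparse decomposition (Agarwal et al. 2012).

**Theorem 2.** *Fix $A>2\sqrt2$, let $R=C\to\infty$, and let $\rho=\rho_R$ be rational with $1/\log R\le\rho\le1/6$. Let the errors be independent standard normal variables. Suppose that either $S=0$ or all $s_u=1$. There are designs satisfying Assumption 2, with $n\ge2^N$ and*
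$$\mathcal P_uM=0,\qquad \max_{j\ne k}|M_j^\top M_k|/n=\rho,\qquad \kappa\ge1/2\ \text{ at sparsity one},\qquad \phi\ge1/R,$$
*and matrices $L\in\mathcal B_0(R)$, for which the following hold with probability tending to one:*
$$\|\hat L-L\|_F\ge\frac{\rho^2R(R-1)}{5\sqrt n},\qquad |\operatorname{supp}\hat S\setminus\operatorname{supp}S|\ge R(R-2).$$

Take $\rho=1/6$. The error is then at least of order $R^2/\sqrt n$, whereas (2) with the printed constant would bound it by $128AR\sqrt{2\log(R)/n}$. The printed statement is therefore false, and no other function of $A$ and a lower bound on $\kappa$ can serve as $K_3$.

In the same example, the right side of (1) is $O(\max(K_1,K_2)R/\sqrt n)$. Since $R\ge1/\phi$, valid constants must satisfy
$$\max(K_1,K_2)\gtrsim\frac1\phi,\qquad K_3\gtrsim\frac1{\phi\sqrt{\log N}} .$$
So Theorem 1(a) is attained here up to a constant, and Theorem 1(b) up to a factor of order $\sqrt{\log N}$.

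### 3.3 Detection accuracy

ZYY estimate $\operatorname{supp}S$ by stepdown testing or by binary search (BiRS). Both procedures retain coordinates, or segments of coordinates, on which $\sqrt n|\hat S|$ exceeds a bootstrap critical value. The critical values are $(1-\alpha)$-quantiles of maxima of entries of $\sqrt n|\hat S^e|$. Here $\hat S^e_u$ is the lasso fit of $(I-\mathcal P_u)e_u$ on $M_{-u}$ with penalty $\lambda_u$. We use the true noise levels, so $e_u\sim\mathcal N(0,\sigma_u^2I_n)$.

This fit is zero if $2\|M_{-u}^\top(I-\mathcal P_u)e_u\|_\infty/n\le\lambda_u$. A union bound gives $\mathbb P(\hat S^e\ne0)\le2N^{2-A^2/8}$. When this is at most $\alpha$, every critical value is zero and both procedures return $\operatorname{supp}\hat S$.

Now apply Theorem 2 with $A>4$, $\rho\to0$, all $s_u=1$, and large nonzero entries of $S$. The remaining conditions of ZYY's Theorem 4 hold. Indeed, $n\ge2^N$, the Gram matrix constructed in Section S2 does not depend on $n$, $\mathcal P_uM=0$, the treatment correlations tend to zero, and the signals are strong.

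With their parameter $\zeta=\lfloor N/4\rfloor$, that theorem asserts that the Jaccard index $|J\cap\hat J|/|J\cup\hat J|$ of the true and detected sets is at least $3/4$ with probability tending to one. By Theorem 2 it is at most $R^2/\{R^2+R(R-2)\}\le2/3$. So that theorem also needs a further hypothesis. The following one suffices when $A>4$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $\omega$ bound the absolute off-diagonal entries of all matrices $G_u=M^\top(I-\mathcal P_u)M/n$. Suppose that for some $\eta\in(0,1)$ and every $u$,*
$$8\omega(\bar\lambda+s_u\lambda_u)\le\eta\lambda_u,\qquad |S_{uj}|>2\lambda_u\ \text{ for all } j\in\operatorname{supp}S_u .$$
*Then $\operatorname{supp}\hat S=\operatorname{supp}S$ with probability at least $1-e^{-2(R+C)}-2N^{2-(1-\eta)^2A^2/8}$. If also $2N^{2-A^2/8}\le\alpha$, both procedures recover $\operatorname{supp}S$ exactly on this event.*

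The new requirement is the one involving $\omega\bar\lambda$. It prevents the shrinkage of $\hat L$ from being mistaken for interference.

## 4 Concluding Remarks

The rounding argument accounts for both the exponent $1-A^2/16$ and the threshold $2\sqrt2$. Apart from the deviation term $R+C$, the noise left over by the $\ell_1$ penalties has squared size $O(N^{2-A^2/8})$, and this exponent is at most one exactly when $A\ge2\sqrt2$.

Two questions remain. One is to find a correct detection guarantee for $2\sqrt2<A\le4$. The other is to treat $n<N$, which Assumption 2 excludes. Theorem 2 suggests that this will require a condition that spreads $L$ over many entries.

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012), 'Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions', *Ann. Statist.* 40, 1171–1197.

Barron, A. R., Huang, C., Li, J. Q. and Luo, X. (2008), 'The MDL principle, penalized likelihoods, and statistical risk', in *Festschrift for Jorma Rissanen*, Tampere.

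Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018), 'Slope meets Lasso: improved oracle bounds and optimality', *Ann. Statist.* 46, 3603–3642.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009), 'Simultaneous analysis of Lasso and Dantzig selector', *Ann. Statist.* 37, 1705–1732.

Chatterjee, S. and Barron, A. (2014), 'Information theoretic validity of penalized likelihood', arXiv:1401.6714.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011), 'Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion', *Ann. Statist.* 39, 2302–2329.

Lounici, K. (2008), 'Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators', *Electron. J. Stat.* 2, 90–102.

Mirsky, L. (1960), 'Symmetric gauge functions and unitarily invariant norms', *Quart. J. Math.* 11, 50–59.

Negahban, S. and Wainwright, M. J. (2011), 'Estimation of (near) low-rank matrices with noise and high-dimensional scaling', *Ann. Statist.* 39, 1069–1097.

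Oymak, S., Mohan, K., Fazel, M. and Hassibi, B. (2011), 'A simplified approach to recovery conditions for low rank matrices', arXiv:1103.1178.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wainwright, M. J. (2009), 'Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)', *IEEE Trans. Inform. Theory* 55, 2183–2202.

Zhang, W., Yang, Y. and Yao, F. (2024), 'Spatial interference detection in treatment effect model', arXiv:2409.04836.

## Supplementary Material

### S1 Proof of Theorem 1

We use two classical facts.

- The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points (Vershynin 2018, Corollary 4.2.13).
- Matrices of equal size satisfy $\sum_i|\theta_i(U)-\theta_i(V)|\le\|U-V\|_*$ (Mirsky 1960).

**Lemma 1.** *Let $e$ be a random vector with $\mathbb E\exp(v^\top e)\le\exp(\|v\|_2^2/2)$ for all $v$. Let $W$ be a fixed matrix with $p$ columns of norm at most one. Let $t>0$ and $x=\exp(-t^2/2)$. There is a function $\xi\ge0$ of $e$ such that, almost surely,*
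$$e^\top Wb\le t\|b\|_1+\xi\|Wb\|_2\quad\text{for all }b\in\mathbb R^p,$$
*and $\mathbb E\exp(\xi^2/2)\le\exp\{2px/(1-x)\}$.*

*Proof.* Define
$$f(k)=e^\top Wk-\tfrac12\|Wk\|_2^2-\tfrac t2\|k\|_1,\qquad \xi^2/2=\sup_{k\in t\mathbb Z^p}f(k)\ge f(0)=0 .$$
Bounding the supremum by a sum gives
$$\mathbb E\exp(\xi^2/2)\le\sum_{k\in t\mathbb Z^p}\mathbb E\exp f(k)\le\sum_{k\in t\mathbb Z^p}\exp(-t\|k\|_1/2)=\Big(1+\frac{2x}{1-x}\Big)^p ,$$
which proves the moment bound.

Now fix $e$ and $b$. Round each $b_j$ independently to one of its two neighbors in $t\mathbb Z$, so that the result $k_j$ has mean $b_j$. The neighbors never have opposite signs, so $\mathbb E|k_j|=|b_j|$. If $\pi_j$ is the fractional part of $|b_j|/t$, then $\operatorname{Var}k_j=t^2\pi_j(1-\pi_j)\le t|b_j|$. Hence $\mathbb E\|Wk\|_2^2\le\|Wb\|_2^2+t\|b\|_1$, and averaging over the rounding gives
$$\xi^2/2\ge\mathbb E f(k)\ge e^\top Wb-\tfrac12\|Wb\|_2^2-t\|b\|_1 .$$
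Apply this to $ab$ with $a>0$ to obtain $e^\top Wb-t\|b\|_1\le\xi^2/(2a)+a\|Wb\|_2^2/2$. Taking the infimum over $a$ finishes the proof. ∎

**Step 1: the noise.** For unit vectors $y\in\mathbb R^R$ and $z\in\mathbb R^C$, Assumption 1 makes $y^\top\chi z$ sub-Gaussian with variance parameter $n\bar\sigma^2$. It therefore exceeds $3\bar\sigma\sqrt{n(R+C)}$ with probability at most $e^{-9(R+C)/2}$. Its maximum over two $1/4$-nets is at least $\|\chi\|_{\rm op}/2$. Since $\log9<5/2$, a union bound gives
$$\lambda\le\bar\lambda\tag{3}$$
with probability at least $1-e^{-2(R+C)}$.

Next apply Lemma 1 in each unit, with
$$e=\varepsilon_u/\sigma_u,\qquad W=W_u:=(I-\mathcal P_u)M_{-u}/\sqrt n,\qquad t=\tfrac A2\sqrt{\log N}.$$
Here $p=N-1$ and $x=N^{-A^2/8}\le1/N$, so $p/(1-x)\le N$. The resulting $\xi_u$ are independent, and hence $\mathbb E\exp(\sum_u\xi_u^2/2)\le\exp(2N^{2-A^2/8})$. Markov's inequality gives
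$$\sum_u\xi_u^2\le4(N^{2-A^2/8}+R+C)\tag{4}$$
with probability at least $1-e^{-2(R+C)}$.

Both (3) and (4) hold with probability at least $1-2e^{-2(R+C)}\ge1-e^{-(R+C)}$. The rest of the proof is deterministic.

**Step 2: one inequality.** Define $h\ge0$ by $\phi h^2=n^{-1}\sum_u\|M\Delta_u\|_2^2$. Then $\|\Delta\|_F\le h$, so it suffices to bound $h$.

Minimizing over $\beta$ turns the loss into $n^{-1}\sum_u\|(I-\mathcal P_u)(\varepsilon_u-M\Delta_u)\|_2^2$. At the estimator, the derivative of the objective in the direction of the truth is nonnegative. By convexity of the penalty,
$$\frac2n\sum_u\|(I-\mathcal P_u)M\Delta_u\|_2^2\le\frac2n\langle\chi,D\rangle+\frac2{\sqrt n}\sum_u\varepsilon_u^\top W_ub_u+\operatorname{pen}(L,S)-\operatorname{pen}(\hat L,\hat S).$$
The left side is at least $\phi h^2$ by Assumption 2. The first term on the right is at most $\lambda\|D\|_*$.

For the second term, $M_{-u}b_u=M\Delta_u-M_uD_u$ gives $(\sum_u\|W_ub_u\|_2^2)^{1/2}\le\sqrt\phi\,h+\|D\|_F\le2h$. Also $2\sigma_ut/\sqrt n=\lambda_u$. By Lemma 1, Cauchy–Schwarz and (4), this term is at most $\sum_u\lambda_u\|b_u\|_1+\nu h$. Therefore
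$$\phi h^2\le\lambda\big(\|D\|_*+\|L\|_*-\|L+D\|_*\big)+\sum_u\lambda_u\big(\|b_u\|_1+\|S_u\|_1-\|S_u+b_u\|_1\big)+\nu h .$$

By Mirsky's inequality for $L$ and $-D$, the first bracket is at most $2\sum_i\min\{\theta_i(L),\theta_i(D)\}$. Only the support of $S_u$ contributes to the second bracket, which is thus at most $2\sqrt{s_u}\|b_u\|_2$. With (3) and Cauchy–Schwarz, we obtain
$$\phi h^2\le2\bar\lambda\sum_i\min\{\theta_i(L),\theta_i(D)\}+2\Big(\sum_us_u\lambda_u^2\Big)^{1/2}h+\nu h.\tag{5}$$

**Step 3: part (a).** Put $\mu=4\bar\lambda/\phi$. For $a,d\ge0$,
$$\mu\min(a,d)\le d^2+\mu^{2-q}a^q .$$
Indeed, the left side is at most $d^2$ if $d\ge\mu$, and at most $\mu\min(a,\mu)\le\mu^{2-q}a^q$ otherwise.

When $S=0$, inequality (5) now gives $\phi h^2\le\frac\phi2(h^2+v_q\mu^{2-q})+\nu h$. Thus $h^2\le v_q\mu^{2-q}+2\nu h/\phi$, and so
$$h\le v_q^{1/2}\mu^{1-q/2}+2\nu/\phi .$$
To reach the form (1), use $R+C\le2N\le2n$ and $\log N\ge\log2$, which give
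$$\frac{2\nu}\phi\le\frac{20\bar\sigma}\phi\Big\{\Big(\frac{R+C}n\Big)^{1/2-q/4}+\frac{N^{1-A^2/16}\log^{1/4}N}{\sqrt n}\Big\}.$$
Collecting terms and bounding a sum of two terms by twice the larger yields $K_1$ and $K_2$.

**Step 4: part (b).** Let $m=\min(R,C)$. The sum of minima in (5) is at most $\|D\|_*\le\sqrt m\,h$. Since $m(R+C)\le2N$ and $N^{2-A^2/8}+R+C\le3N$,
$$2\bar\lambda\sqrt m+\nu\le(24\sqrt2+8\sqrt3)\,\bar\sigma\sqrt{N/n}\le48\bar\sigma\sqrt{N/n}.$$
Dividing (5) by $\phi h$ proves the bound, the case $h=0$ being trivial. If all $s_u\ge1$, then $\bar\sigma\le\max_u\sigma_u\sqrt{s_u}$, and (2) follows from $2A+48/\sqrt{\log2}\le23A$. ∎

### S2 Proof of Theorem 2

This proof and the next use the optimality conditions. With $G_u=M^\top(I-\mathcal P_u)M/n$ and $w_u=M^\top(I-\mathcal P_u)\varepsilon_u/n$, they read
$$G_u\Delta_u=w_u-z_u/2,\qquad z_{uu}=\lambda Z_u,\qquad z_{u,-u}\in\lambda_u\,\partial\|\hat S_u\|_1 ,\tag{6}$$
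where the $R\times C$ matrix $Z$ satisfies $\|Z\|_{\rm op}\le1$ and $\langle Z,\hat L\rangle=\|\hat L\|_*$. In particular, $|Z_u|\le1$, and $|z_{uj}|\le\lambda_u$ for $j\ne u$.

**The design.** Take mutually independent random signs $m_{rr}$ of mean zero and $\tau_{rc}$, $c\ne r$, of mean $\rho$. Set $m_{rc}=m_{rr}\tau_{rc}$. All $2^N$ sign patterns have positive rational probability. We may therefore choose $M$ whose rows have exactly this empirical distribution, with $n$ any multiple of a common denominator.

Let each $X_u$ be the column of ones. Then $\mathcal P_uM=0$, and every $G_u$ equals $H=M^\top M/n$. The off-diagonal entries of $H$ are $0$, $\rho$ or $\rho^2$, and
$$\delta^\top H\delta=\sum_r\Big\{y_r^2+(1-\rho^2)\sum_{c\ne r}\delta_{rc}^2\Big\},\qquad y_r=\delta_{rr}+\rho\sum_{c\ne r}\delta_{rc}.\tag{7}$$
We have $\delta_{rr}^2\le2y_r^2+2\rho^2R\sum_{c\ne r}\delta_{rc}^2$ and $1+2\rho^2R\le R(1-\rho^2)$. Hence $\|\delta\|_2^2\le R\,\delta^\top H\delta$. This proves $\phi\ge1/R$ and Assumption 2.

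Suppose $\|\delta_{-j}\|_1\le3|\delta_j|$. If $j=(r,r)$, then $|y_r|\ge(1-3\rho)|\delta_j|\ge|\delta_j|/2$. Otherwise (7) is at least $(1-\rho^2)\delta_j^2$. In both cases $\delta^\top H\delta\ge\delta_j^2/4$, so $\kappa\ge1/2$.

**The direct effects.** Take $L=\ell I_R$ with $\ell>0$. Then
$$\ell\sum_r(1-Z_{rr})=\|L\|_*-\|\hat L\|_*+\langle Z,D\rangle\le2\|D\|_* .$$
On the event of Theorem 1, part (b) bounds the right side by a deterministic quantity that does not involve $\ell$. Each summand on the left is nonnegative. We fix $\ell$ so large that all $Z_{rr}\ge1/2$ on this event.

**The error.** Each $\sqrt n\,w_{uj}$ is standard normal, and $\chi/\sqrt n$ has independent standard normal entries. By a union bound, and by the law of large numbers applied to one row of $\chi$, with probability tending to one,
$$\max_{u,j}|w_{uj}|\le3\sqrt{\log(N)/n},\qquad\lambda\ge\sqrt{R/n}.$$
Put $\gamma=(3+A/2)\sqrt{\log(N)/n}$, which is $o(\rho\sqrt{R/n})$. Fix $u=(r,r)$ and let $\delta=\Delta_u$. By (7), coordinates $(r,r)$ and $(r,c)$ of (6) give
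$$y_r\le\gamma-\tfrac14\sqrt{R/n},\qquad \rho y_r+(1-\rho^2)\delta_{rc}\ge-\gamma\quad(c\ne r).$$
For large $R$, it follows that $y_r<0$ and that $\delta_{rc}\ge\frac\rho5\sqrt{R/n}$ for all $c\ne r$. Since $s_u\le1$, unit $u$ has at least $R-2$ false positives. Moreover,
$$D_{rr}=\delta_{rr}=y_r-\rho\sum_{c\ne r}\delta_{rc}\le-\tfrac15\rho^2(R-1)\sqrt{R/n}.$$
Summing the counts and the squares over the $R$ diagonal units proves both claims. ∎

### S3 Proof of Proposition 1

We use the primal-dual witness method of Wainwright (2009) under a coherence condition, as in Lounici (2008). By (3) and a union bound, with the stated probability we have $\lambda\le\bar\lambda$ and $2|w_{uj}|\le(1-\eta)\lambda_u$ for all $u$ and $j\ne u$. Also $2|w_{uu}|=2|\chi_u|/n\le\lambda$.

Fix $u$. By (6), $\Delta_u$ minimizes the strictly convex function
$$F(\delta)=\delta^\top G_u\delta-2w_u^\top\delta+\lambda Z_u\delta_u+\lambda_u\|S_u+\delta_{-u}\|_1 .$$
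Let $\delta$ minimize $F$ among vectors supported on $T=\{u\}\cup\operatorname{supp}S_u$. Its optimality conditions give
$$|(G_u\delta)_u|\le\bar\lambda,\qquad |(G_u\delta)_j|\le(1-\eta/2)\lambda_u\quad(j\in\operatorname{supp}S_u).$$
The diagonal entries of $G_u$ exceed $1/2$ by Assumption 2, and $\omega s_u\le1/8$. Therefore
$$\tfrac14\|\delta\|_1\le\sum_{j\in T}|(G_u\delta)_j|\le\bar\lambda+s_u\lambda_u ,$$
so that $\omega\|\delta\|_1\le\eta\lambda_u/2$.

For $j\notin T$ this yields $2|(G_u\delta-w_u)_j|\le\lambda_u$. Thus $\delta$ also minimizes $F$ without constraint, so $\delta=\Delta_u$ and there are no false positives. For $j\in\operatorname{supp}S_u$,
$$\tfrac12|\delta_j|\le|(G_u\delta)_j|+\omega\|\delta\|_1\le\lambda_u .$$
Hence $|\delta_j|\le2\lambda_u<|S_{uj}|$, and $\hat S_{uj}\ne0$. ∎
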